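# Limits of discrete global descent on linearly constrained integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract** The discrete global descent method escapes from a local minimizer by local search on an auxiliary function whose spurious minimizers are confined to corner points. We bound what a better auxiliary function can achieve when the number $n$ of variables is fixed and the feasible set is convex, pathwise connected and of diameter $K$. For $n\ge3$ and $\varepsilon>0$ we construct linear integer programs with a box, one two-sided inequality and $\Theta(K^{n-1})$ feasible points. Every path of feasible unit steps from a certain strict local minimizer to a better point passes through or next to a fraction $1-\varepsilon$ of these points. The exponent is optimal: shortest paths in convex pathwise connected sets have $O(K^{n-1})$ steps. For $n\ge4$ and large $K$, every auxiliary function given by a fixed closed formula has $\Omega(K^{n-3})$ spurious local minimizers on these instances, however its parameters are tuned. For $n\ge3$, an auxiliary function chosen without reference to the inequality constraints has $\Omega(K^{n-1})$ spurious local minimizers in the worst case, and this order is sharp.

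**Keywords** Discrete global descent method · Discrete filled function · Integer programming · Lower bounds · Diameter of solution graphs

## 1 Introduction

We study the integer program

$$(P)\qquad \min\{f(x):x\in\mathbb X\}$$

under two assumptions.

**Assumption 1** $\mathbb X=C\cap\mathbb Z^n$ for a bounded convex set $C\subset\mathbb R^n$. The Euclidean diameter of $\mathbb X$ is denoted by $K$.

**Assumption 2** $\mathbb X$ is pathwise connected (see Definition 1).

Filled function methods, introduced by Ge [7] and carried over to integer variables by Zhu [16], leave a local minimizer $x^*$ of $f$ by minimizing an auxiliary function. Ng et al. [12] formalized a discrete version. Ng, Li and Zhang [11] strengthened it by requiring an auxiliary function $G$ with three properties:

- (D1) $G$ is larger at $x^*$ than at each feasible neighbor of $x^*$;
- (D2) every spurious local minimizer of $G$ is a corner point of $\mathbb X$;
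- (D3) away from corner points, the local minimizers of $G$ are exactly the local minimizers of $f$ that are better than $x^*$.

They proved that functions of the form $A_\mu(f(x)-f(x^*))-\rho\|x-x^*\|$ have these properties, for suitable parameters, when all local minimizers of $f$ are strict. They measured efficiency by the ratio of function evaluations to feasible points, and observed ratios down to about $10^{-100}$. Further auxiliary functions appear in [3, 14, 15]; see [13] for a review.

A search that stops at a spurious corner has achieved nothing, while Assumption 2 guarantees a path from $x^*$ to any better point. It is therefore natural to ask whether the exception for corner points can be removed, and how fast the resulting search could be. The following example shows that convexity does not keep paths short.

**Example 1** For a positive integer $h$, let $\mathbb X$ be the set of $x\in\mathbb Z^3$ with

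$$0\le x_1,x_2\le h,\qquad 0\le(2h-1)x_1+5hx_2-2hx_3\le5h .$$

Each plane $x_2=\text{const}$ meets $\mathbb X$ in a connected staircase. A step that increases $x_2$ is possible only where the linear form vanishes, and this requires $x_1\equiv hx_2\pmod{2h}$. Consecutive staircases are thus joined alternately at $x_1=0$ and at $x_1=h$. The set is pathwise connected and has diameter $O(h)$, but a path from $x_2=0$ to $x_2=h$ needs at least $h(h-1)$ steps.

Path lengths have been studied in combinatorial reconfiguration. Gopalan et al. [8] obtained exponential diameters for Boolean formulas, and Cardinal et al. [2] proved that connecting two 0–1 points under a constant number of linear inequalities is PSPACE-complete. In both works the dimension grows. For integer linear systems with values in $\{0,\dots,N\}$, Kimura and Suzuki [9] showed that the worst diameter is $\Theta(nN)$ at complexity index one, a class that includes the systems in two variables. Their lower bound for index $\gamma>1$ is $\Omega(N\cdot3^{\sqrt{(\gamma-1)n/8}})$, which is still linear in $N$. The sets used below are pieces of arithmetic discrete hyperplanes, whose connectedness is analyzed in [1, 4].

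In this paper we prove three results for fixed $n$. To our knowledge they are new.

1. *Arbitrary auxiliary functions* ($n\ge3$). If $x^*$ is not a global minimizer, there is a function without spurious local minimizers whose descent paths reach a better point in $O(K^{n-1})$ steps (Corollary 12). This order cannot be improved, even for a linear objective. For a method that starts near $x^*$, takes feasible unit steps and inspects all neighbors, the efficiency ratio of [11] can be forced arbitrarily close to one (Corollary 10). As a by-product, the largest diameter of a connected integer linear system is $\Theta(N^{n-1})$ (Corollary 13).
2. *Closed formulas* ($n\ge4$). On the same instances with $K$ large, a function given by a fixed closed formula has $\Omega(K^{n-3})$ spurious local minimizers, and no descent path leads from $x^*$ or a neighbor to a better point. Its parameters may depend arbitrarily on the instance (Corollary 17).
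3. *Functions that ignore the inequality constraints* ($n\ge3$). For a certain quadratic objective, every such function has $\Omega(K^{n-1})$ spurious local minimizers on some feasible set (Theorem 18). The function of [11] has $O(K^{n-1})$, so it is optimal in this class up to a constant factor.

Section 2 collects definitions and two preliminary facts. Section 3 constructs the instances and determines the worst-case path length. Sections 4 and 5 treat the two restricted classes of auxiliary functions, and Section 6 discusses the scope of the results.

## 2 Preliminaries

Constants in $O$, $\Omega$ and $\Theta$ may depend on $n$ and on the parameter $r$ of Section 3. The $i$th unit vector is $e_i$.

### 2.1 Sets

**Definition 1** Two integer points are *adjacent*, or *neighbors*, if they differ by some $\pm e_i$. A *discrete path* in $\mathbb X$ is a sequence of distinct points of $\mathbb X$ in which consecutive points are adjacent. The set $\mathbb X$ is *pathwise connected* if any two of its points are joined by such a path.

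**Definition 2** A point $x\in\mathbb X$ is a *corner point* if there is no $i$ with both $x+e_i\in\mathbb X$ and $x-e_i\in\mathbb X$.

### 2.2 Auxiliary functions

**Definition 3** A *local minimizer* of $G:\mathbb X\to\mathbb R$ is a point with no feasible neighbor of smaller value. It is *strict* if all its feasible neighbors have larger value. A *descent path* of $G$ is a discrete path along which $G$ strictly decreases.

**Definition 4** Let $x^*$ be a local minimizer of $f$. A point $x\in\mathbb X$ is *better* if $f(x)<f(x^*)$. A local minimizer of $G$ is *spurious* if it differs from $x^*$ and is not better.

**Definition 5** The function $G$ has *at most $B$ reversals* if the following holds for all $p,q,u\in\mathbb Z^n$ and all $T$ such that $p+tu,\,q+tu\in\mathbb X$ for $t=0,\dots,T$. As $t$ runs from $0$ to $T$, the truth value of $G(p+tu)<G(q+tu)$ changes at most $B$ times.

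**Definition 6** A *closed formula* is a function $\Phi(x,\omega)$ of $x\in\mathbb R^n$ and finitely many real parameters $\omega$. It is built in finitely many steps from these variables and real constants by arithmetic operations, roots, $\exp$, $\log$, $\arctan$, and case distinctions on inequalities. We set $\Phi=0$ where the expression is undefined.

For linear objectives and a fixed number of linear constraints, the functions obtained from Examples 2 and 3 of [11] are closed formulas, as is the function of [15]. The parameters may include $x^*$, all coefficients of the problem, and even a global minimizer.

### 2.3 Preliminary results

**Lemma 1** *Under Assumption 1, $\mathbb X$ has at most $2(K+1)^{n-1}$ corner points.*

*Proof* At most $(K+1)^{n-1}$ lines parallel to $e_1$ meet $\mathbb X$. Each meets it in consecutive integer points, of which only the first and the last can be corner points. □

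**Lemma 2** *For each closed formula $\Phi$ there is a constant $B$ such that $\Phi(\cdot,\omega)$ has at most $B$ reversals, for every $\omega$ and every $\mathbb X$.*

*Proof* We use two known theorems. First, the real field with the exponential function and the restricted analytic functions is o-minimal [6], and $\Phi$ is definable in it. Second, in an o-minimal structure the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components [5, Chap. 3]. Apply the second theorem to the sets

$$\{t\in\mathbb R:\Phi(p+tu,\omega)<\Phi(q+tu,\omega)\},$$

indexed by $(p,q,u,\omega)$. Each component accounts for at most two changes of the truth value. □

## 3 A family of linear integer programs and its properties

Let $n\ge3$ and $d=n-1$, and let $m\ge r\ge25$ be odd integers. For $1\le k\le d$ put

$$M_k=r^{d-k}m,\qquad Q_0=1,\qquad Q_k=M_1\cdots M_k,$$

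$$\delta_k=\frac{3}{2Q_{k-1}}+\frac1{Q_k},\qquad \alpha_k=\frac52-\delta_k,\qquad \theta(x)=\sum_{k=1}^{d}\alpha_kx_k-x_n .$$

Then

$$\frac1{Q_{k-1}}<\delta_k<\frac2{Q_{k-1}},\qquad \alpha_k\ge\alpha_1=1-\frac1{M_1}. \tag{1}$$

Since $Q_{k-1}$ is odd,

$$Q_k\alpha_k=M_k\,\frac{5Q_{k-1}-3}{2}-1\quad\text{is an integer congruent to $-1$ modulo $M_k$.} \tag{2}$$

The following intervals denote sets of integers. For $k<d$ let $w_k=3M_{k+1}=3M_k/r$ and

$$Z_k^0=[-w_k,\,w_k],\qquad J_k=\left(w_k,\,\tfrac12M_k-w_k\right),\qquad Z_k^1=\left[\tfrac12M_k-w_k,\,\tfrac12M_k+w_k\right].$$

We call $Z_k^0$ and $Z_k^1$ the *zones*, and we put $I_k=Z_k^0\cup J_k\cup Z_k^1$. For $k=d$ let $I_d=[0,m-1]$ and $J_d=(0,m-1)$. The instance is

$$(P_{r,m})\qquad f(x)=Q_d\,\theta(x),\qquad \mathbb X=\left\{x\in\mathbb Z^n:\ x_k\in I_k\ (k\le d),\ \ 0\le\theta(x)\le\tfrac52\right\}.$$

By (2), $f$ has integer coefficients. The constraints are bounds on the variables and one two-sided linear inequality, so Assumption 1 holds.

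The elements of $I_k$ have absolute value at most $M_k$ and are distinct modulo $M_k$. We fix a complete residue system $R_k\supseteq I_k$ modulo $M_k$; note that $R_d=I_d$.

For $0\le k\le d$, a *$k$-block* is the set of points of $\mathbb X$ with prescribed values $x_j\in I_j$ for $k<j\le d$. The only $d$-block is $\mathbb X$. A $0$-block is called a *column*. It consists of two or three consecutive points in the direction $e_n$.

We have $|I_k|\ge M_k/2$, and $\|x\|_1\le4M_1$ on $\mathbb X$. Hence

$$m-1\le K\le8r^{d-1}m,\qquad 2(m/2)^d\le|\mathbb X|\le3Q_d . \tag{3}$$

Thus $K=\Theta(m)$ and $|\mathbb X|=\Theta(K^{n-1})$.

The construction forces a path to run through the columns in the zigzag order of the classical reflected Gray code. A single inequality produces the turns at all $d$ levels.

### 3.1 The feasible set is pathwise connected

**Lemma 3** *Let $0\le k\le d$, fix integers $x_{k+1},\dots,x_d$, and put $\beta=\sum_{j=k+1}^d\alpha_jx_j$. As $(x_1,\dots,x_k,x_n)$ ranges over $R_1\times\dots\times R_k\times\mathbb Z$, the value $\theta(x)$ runs exactly once through $\beta+Q_k^{-1}\mathbb Z$.*

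*Proof* The case $k=0$ is clear. For $k\ge1$,

$$Q_k(\theta(x)-\beta)=M_k\cdot Q_{k-1}\Big(\sum_{i<k}\alpha_ix_i-x_n\Big)+Q_k\alpha_kx_k .$$

By induction the first term runs once through the multiples of $M_k$. By (2) the second runs through a complete residue system modulo $M_k$. □

For $x\in\mathbb Z^n$ let $s_k(x)\in\{0,1\}$ be the parity of $x_{k+1}+\dots+x_d$, and put $E_k(x)=Q_k\sum_{j=k+1}^d\delta_jx_j$. A congruence modulo $M$ between real numbers means that their difference lies in $M\mathbb Z$. From (2) and $\frac52Q_k\equiv\frac12M_k\pmod{M_k}$ we obtain

$$Q_k\theta(x)\equiv-x_k+\tfrac12M_k\,s_k(x)-E_k(x)\pmod{M_k}. \tag{4}$$

If $k<d$ and $x_j\in I_j$ for $k<j\le d$, then (1) gives

$$|E_k(x)|\le\sum_{j=k+1}^d\frac{2M_jQ_k}{Q_{j-1}}\le2M_{k+1}+2\sum_{i\ge1}r^{-i}\le2M_{k+1}+1 . \tag{5}$$

**Lemma 4** *Let $1\le k<d$, and let $x\in\mathbb Z^n$ satisfy $x_k\in R_k$ and $x_j\in I_j$ for $k<j\le d$. If $0\le\theta(x)\le2/Q_k$, then $x_k\in Z_k^{s_k(x)}$.*

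*Proof* By (4), $x_k$ is congruent modulo $M_k$ to $\frac12M_ks_k(x)-E_k(x)-Q_k\theta(x)$, which is therefore an integer. By (5), this integer differs from $\frac12M_ks_k(x)$ by at most $2M_{k+1}+3\le w_k$. So it belongs to $Z_k^{s_k(x)}\subset R_k$, and it must equal $x_k$. □

**Lemma 5** *Let $x\in\mathbb X$, $1\le j\le d$ and $x_j+1\in I_j$. Then $x+e_j\in\mathbb X$ if and only if $\theta(x)\le\delta_j$. In that case $x_k\in Z_k^{s_k(x)}$ for every $k<j$.*

*Proof* The first claim follows from $\theta(x+e_j)=\theta(x)+\frac52-\delta_j$. The second follows from Lemma 4, since $\delta_j\le2/Q_k$ for $k<j$. □

**Theorem 6** *The set $\mathbb X$ is pathwise connected, and $f$ is injective on it. There is a point $x^*\in\mathbb X$ with $f(x^*)=1$ and $x_d^*=m-1$. It is a strict local minimizer of $f$, and the only better point is the origin.*

*Proof* Fix $k$ and values $x_j\in I_j$ for $k<j\le d$. Suppose that $x_i\in R_i$ for $i\le k$ and that $0\le\theta(x)\le1/Q_k$. Lemma 4, applied to the indices $\min\{k,d-1\},\dots,1$ in this order, shows that $x\in\mathbb X$. By Lemma 3 such a point exists. So every $k$-block contains a point with $\theta\le1/Q_k$.

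For $k<d$ we have $1/Q_k<\delta_{k+1}$. By Lemma 5, consecutive $k$-blocks of a $(k+1)$-block are therefore joined by a step. Columns are connected, so every block is connected by induction on $k$.

Lemma 3 with $k=d$ shows that $f$ is injective on $\mathbb X$. Together with the first paragraph, it also gives $x^*\in\mathbb X$ with $\theta(x^*)=1/Q_d$. By (4), $x_d^*\equiv-1\pmod m$, so $x_d^*=m-1$. Finally, $f$ takes nonnegative integer values on $\mathbb X$ and $f(0)=0$. Hence the origin is the only better point, and it is not adjacent to $x^*$. □

### 3.2 Every path to the better point passes almost all feasible points

The *gate* of a column is its unique point with $\alpha_1\le\theta<\alpha_1+1$. Every other point of the column is adjacent to the gate, because $\alpha_1-1<0$ and $\alpha_1+2>\frac52$.

**Lemma 7** *Let $1\le k\le d$. Let $\Gamma$ be a discrete path in a $k$-block, leading from a point with $k$th coordinate $a$ to a point with $k$th coordinate $b$. For each integer $t$ with $a<t<b$, the path has a subpath $\Gamma_t$ inside the $(k-1)$-block with $x_k=t$ such that:*

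*(a) if $k=1$, then $\Gamma_t$ contains the gate of that column;*

*(b) if $k\ge2$, then the $(k-1)$th coordinate of $\Gamma_t$ starts in $Z_{k-1}^s$ and ends in $Z_{k-1}^{1-s}$, where $s$ is the parity of $t-1+x_{k+1}+\dots+x_d$.*

*Proof* Take the first point of $\Gamma$ with $x_k=t+1$, and the last point before it with $x_k=t-1$. Let $\Gamma_t$ be the part strictly between them, with first point $p$ and last point $q$. Then $x_k=t$ on $\Gamma_t$, and $p-e_k,\ q+e_k\in\mathbb X$.

If $k=1$, then $\theta(p)\ge\alpha_1$ and $\theta(q)\le\delta_1<\alpha_1+1$. The gate $g$ therefore satisfies $\theta(q)\le\theta(g)\le\theta(p)$, so it lies on $\Gamma_t$. If $k\ge2$, apply Lemma 5 with $j=k$ to the points $p-e_k$ and $q$. □

**Lemma 8** *Let $1\le k\le d$, and let $\Gamma$ be a discrete path in a $k$-block. Then $\Gamma$ contains every gate $g$ of the block such that $g_i\in J_i$ for all $i<k$ and $g_k$ lies strictly between the $k$th coordinates of the end points of $\Gamma$.*

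*Proof* Reverse $\Gamma$ if necessary and apply Lemma 7 with $t=g_k$. For $k=1$ this proves the claim. For $k\ge2$, the set $J_{k-1}$ lies strictly between the two zones, so the induction hypothesis applies to $\Gamma_t$. □

**Theorem 9** *In $(P_{r,m})$, let $\Gamma$ be a discrete path to the origin from a point within distance $m/r$ of $x^*$. Then $\Gamma$ contains the gates of at least a fraction $1-28d/r$ of all columns. At least $(1-42d/r)|\mathbb X|$ feasible points lie on $\Gamma$ or are adjacent to it.*

*Proof* By Lemma 8 with $k=d$, the path contains every gate $g$ with

$$g_k\in J_k\ \ (k<d),\qquad 0<g_d<m-1-m/r. \tag{6}$$

The last condition holds for at least $(1-3/r)m$ of the $m$ values of $g_d$. For $k<d$,

$$|J_k|\ge\left(\tfrac12-\tfrac7r\right)M_k,\qquad |I_k|\le\left(\tfrac12+\tfrac7r\right)M_k, \tag{7}$$

so $|J_k|/|I_k|\ge1-28/r$. Thus at most a fraction $28d/r$ of the columns violate (6). Every column has two or three points, so these columns hold at most a fraction $42d/r$ of $\mathbb X$. □

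**Corollary 10** *Consider a method that visits feasible points, each of which is either within distance $m/r$ of $x^*$ or adjacent to a point visited earlier. Suppose that it evaluates $f$ only at visited points and their feasible neighbors, and at all feasible neighbors of a point before moving on from it. On $(P_{r,m})$, it cannot find a point better than $x^*$ with fewer than $(1-42d/r)|\mathbb X|$ evaluations of $f$.*

*Proof* When the origin is first evaluated, tracing back the moves gives a path as in Theorem 9. The gates satisfying (6) lie on this path, and none of them is its first point, the origin or a neighbor of the origin. The method has therefore moved to each of these gates and on from it, and so has evaluated its whole column. □

Choosing $r\ge42d/\varepsilon$ makes the ratio of evaluations to feasible points at least $1-\varepsilon$. Corollary 10 covers Algorithm 2 of [11] with its recommended starting points $x^*\pm e_i$. It also covers every variant with another auxiliary function, parameter schedule or rule for choosing a neighbor.

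### 3.3 The exponent $n-1$ is optimal

**Theorem 11** *Under Assumptions 1 and 2, any two points of $\mathbb X$ are joined by a discrete path with at most $n(n+1)(K+1)^{n-1}+nK$ steps.*

*Proof* Let $h=\lceil n/2\rceil$, and call $x\in\mathbb X$ *deep* if $x\pm he_i\in\mathbb X$ for all $i$. On a line parallel to $e_i$, at most $2h$ feasible points violate the condition for this $i$. Hence at most $n(n+1)(K+1)^{n-1}$ points are not deep.

If $x$ is deep, then $x+[-\frac12,\frac12]^n\subset\operatorname{conv}\{x\pm he_i\}\subset C$. Let $p$ and $q$ be deep. By convexity, $z+[-\frac12,\frac12]^n\subset C$ for every $z$ on the segment from $p$ to $q$. Move $z$ along the segment and round it, changing one coordinate at a time when several pass a half-integer together. This gives a discrete path in $\mathbb X$ with $\|p-q\|_1\le nK$ steps.

A shortest path therefore has at most $nK$ steps between its first and last deep points. All its points outside this part are not deep. □

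**Corollary 12** *Let Assumptions 1 and 2 hold, and let $x^*$ be a local minimizer of $f$ that is not global. There is a function $G$ whose local minimizers are exactly the better local minimizers of $f$, and whose maximal descent paths all reach a better point within $O(K^{n-1})$ steps. For $n\ge3$, no choice of auxiliary function lowers this order in the worst case.*

*Proof* At better points put $G=f-f(x^*)<0$. At all other points let $G$ be the least number of steps to a better point. Each descent step from a point that is not better lowers this number by one, and such a step always exists. A better point is a local minimizer of $G$ exactly when it is one of $f$. The two bounds follow from Theorem 11 and from Theorem 9 with $r\ge56d$. □

Raising the value of this function at $x^*$ enforces (D1), and can create new local minimizers only among the neighbors of $x^*$.

Longer steps along the axes do not lower the order either. In the *solution graph* of [9], two feasible points are adjacent if they differ in one coordinate, by any amount.

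**Corollary 13** *Fix $n\ge3$. The largest diameter of a connected solution graph of an integer linear system in $n$ variables with values in $\{0,\dots,N\}$ is $\Theta(N^{n-1})$. Bounds on the variables and two inequalities suffice to attain this order.*

*Proof* By convexity, a long step can be replaced by feasible unit steps, so the upper bound follows from Theorem 11.

For the lower bound, fix an odd $r\ge56d$. Take the largest odd $m$ with $8r^{d-1}m\le N$, and translate the feasible set of $(P_{r,m})$ into $[0,N]^n$. Every coefficient of $\theta$ exceeds $5/6$ in absolute value, so a long step consists of at most two unit steps. Theorem 9 and (3) complete the proof. □

## 4 Auxiliary functions given by closed formulas

We now show that on $(P_{r,m})$ no closed formula can do what the function of Corollary 12 does. Consecutive 2-blocks must be crossed in opposite directions, and a closed formula cannot alternate that often.

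Let $n\ge4$, and fix a 3-block and a function $G:\mathbb X\to\mathbb R$. For $j\in I_3$, let $p^{(j)}$ and $q^{(j)}$ be the gates in this block whose first three coordinates are

$$\big(\lfloor M_1/4\rfloor,\ \lfloor M_2/4\rfloor-j,\ j\big)\qquad\text{and}\qquad\big(\lfloor M_1/4\rfloor,\ \lfloor M_2/4\rfloor-j+2,\ j\big).$$

Since $|j|\le M_3$ and $r\ge25$, their first coordinates lie in $J_1$ and their second coordinates lie in $J_2$. Let $\chi(j)$ be the truth value of $G(p^{(j)})<G(q^{(j)})$.

**Lemma 14** *If $G$ has at most $B$ reversals, then $\chi(j)\ne\chi(j+1)$ for at most $B$ values of $j$.*

*Proof* It suffices to show that both sequences of gates are arithmetic progressions with difference $u=e_3-e_2$. Let $g$ be one of the gates. By (4) and (5) with $k=1$, the value $\theta(g)$ is within $(2M_2+2)/M_1\le3/r\le0.12$ of $\frac14$ or $\frac34$ modulo $1$. Since $g$ is a gate, $1.13\le\theta(g)\le1.87$.

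Adding $u$ increases $\theta$ by $\delta_2-\delta_3\in(0,2/M_1)$. The new value still lies in $[\alpha_1,\alpha_1+1)$, so $g+u$ is the next gate of the sequence whenever there is one. □

**Lemma 15** *Suppose that a descent path of $G$ inside the 3-block has one end point with $x_3\le j-1$ and the other with $x_3\ge j+2$. Then $\chi(j)\ne\chi(j+1)$.*

*Proof* Orient the path from its end with smaller $x_3$. The function $G$ is strictly monotone along it. Take the subpaths $\Gamma_j$ and $\Gamma_{j+1}$ of Lemma 7. In one of them the second coordinate goes from $Z_2^0$ to $Z_2^1$, and in the other it goes from $Z_2^1$ to $Z_2^0$.

For $t\in\{j,j+1\}$, cut $\Gamma_t$ at a point whose second coordinate is $p_2^{(t)}+1$. By Lemma 8 with $k=2$, the part with an end in $Z_2^0$ contains $p^{(t)}$, and the other part contains $q^{(t)}$. So the path meets the two gates in opposite orders for $t=j$ and for $t=j+1$. Strict monotonicity gives the claim. □

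**Theorem 16** *Let $n\ge4$ and $m\ge100$, and let $G$ have at most $m/50$ reversals on the feasible set of $(P_{r,m})$. Then:*

*(a) $G$ has at least $\frac{m}{100}\left(\frac m2\right)^{n-4}$ spurious local minimizers;*

*(b) no descent path of $G$ leads from a point within distance $m/r$ of $x^*$ to a better point.*

*Proof* (a) Fix a 3-block. Call five consecutive integers $j,\dots,j+4\in J_3$ a *trap* if $\chi(j)=\chi(j+1)$ and $\chi(j+3)=\chi(j+4)$.

Given a trap, start a maximal descent path at a point of the block with $x_3=j+2$. While $x_3\in J_3$, Lemma 5 excludes every step along $\pm e_k$ with $3<k\le d$, so the path stays in the block. By Lemma 15 it reaches neither $x_3=j-1$ nor $x_3=j+5$. It therefore ends at a local minimizer in the block with $j\le x_3\le j+4$.

This minimizer is spurious. Indeed, the third coordinates of the origin and of $x^*$ lie outside $J_3$, by Theorem 6 if $d=3$ and by Lemma 4 if $d>3$.

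We have $|J_3|\ge M_3/5$, by (7) if $d>3$ and directly if $d=3$. So $J_3$ contains at least $m/25-1$ disjoint groups of five consecutive integers. By Lemma 14, all but $m/50$ of them are traps, which leaves at least $m/100$ traps. There are at least $(m/2)^{n-4}$ different 3-blocks, and (a) follows.

(b) Suppose that such a path exists. It ends at the origin. If $d=3$, Lemma 15 gives at least $m-3-m/r>m/50$ changes of $\chi$.

If $d>3$, apply Lemma 7(b) for $k=d,\dots,4$, reversing the path where necessary. Use $t=1$ for $k=d$ and any $t\in J_k$ afterwards. This yields a subpath inside a 3-block whose third coordinate runs from one zone to the other. Lemma 15 now gives at least $|J_3|-1>m/50$ changes of $\chi$. Both cases contradict Lemma 14. □

**Corollary 17** *Fix $n\ge4$, $r$ and a closed formula $\Phi$. For all sufficiently large odd $m$ and every $\omega$, the function $\Phi(\cdot,\omega)$ has $\Omega(K^{n-3})$ spurious local minimizers on $(P_{r,m})$. It has no descent path from $x^*$, or from a feasible neighbor of $x^*$, to a better point.*

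*Proof* Combine Lemma 2, Theorem 16 and (3). □

Thus no closed formula satisfies (D2) without its exception. A polynomial of degree $D$ has at most $2D$ reversals, so a polynomial auxiliary function that leads from $x^*$ to the better point must have degree $\Omega(K)$.

## 5 Auxiliary functions that ignore the inequality constraints

The function of [11] depends on the feasible set only through its parameters, and these can be chosen for a whole enclosing box so that (D2) holds on every subset. For functions of this kind we obtain the sharp order.

Let $n\ge3$, $d=n-1$ and $S(x)=x_2+\dots+x_d$. For a positive integer $N$, define

$$\mathbb B=\{x\in\mathbb Z^n:\ 0\le x_k\le3N\ (k\le d),\ \ |x_n|\le10nN\},\qquad f(x)=x_2(5N-2x_2)+\frac{\|x\|^2}{200n^2}.$$

For $\sigma\in\{-1,1\}$ and $\lambda\in[2,3]$, put

$$\eta(x)=\tfrac23\sigma x_1+\lambda S(x)-x_n,\qquad \mathbb X_{\sigma,\lambda}=\left\{x\in\mathbb B:\ 0\le\eta(x)\le\lambda+\tfrac13\right\}.$$

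The bound on $x_n$ is implied by the other constraints, and each of these sets has diameter $K=\Theta(N)$.

**Theorem 18** *Let $N$ be sufficiently large. Each $\mathbb X_{\sigma,\lambda}$ satisfies Assumptions 1 and 2, and $x^*=0$ is a strict local minimizer of $f$ over it that is not global. For every $G:\mathbb B\to\mathbb R$ there are $\sigma$ and a rational $\lambda$ such that $G$ has at least $N^{n-1}/(2000n)$ spurious local minimizers over $\mathbb X_{\sigma,\lambda}$.*

*Proof* Assumption 1 is clear. Define columns by fixing $x_1,\dots,x_d$. Columns that are consecutive in the direction $e_1$ contain adjacent points, because $\lambda+\frac13-\frac23\ge1$. Among any three such consecutive columns, one contains a point $x$ with $0\le\eta(x)<\frac13$. For this point, $x+e_k$ is feasible whenever $2\le k\le d$ and $x_k<3N$. Assumption 2 follows.

On $\mathbb B$ we have $f(x)>0$ when $x\ne0$ and $x_2\le2N$, while $f(x)<0$ when $x_2=3N$. This proves the claim about $x^*$. It also shows that every local minimizer of $G$ with $N\le x_2\le2N$ is spurious.

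Consider the integer points $p$ with

$$0\le p_1<N/4,\qquad N\le p_k\le2N\ \ (2\le k\le d),\qquad 2.4\,S(p)\le p_n\le2.6\,S(p).$$

There are at least $N^n/40$ of them. For each $p$, select a vertex $x$ of the square $p+\{0,e_1\}+\{0,e_n\}$ at which $G$ is least. At least $N^n/160$ distinct points are selected. For each of them, fix one square in which it was selected.

Let $x+\sigma'e_1$ and $x+\sigma''e_n$ be the neighbors of $x$ in its square, and take $\sigma=-\sigma'\sigma''$. Consider the following two cases.

Case (i): $\sigma''=-1$. If $\frac13<\eta(x)<\frac23$, then $x$ is feasible. The points $x+e_n$, $x-\sigma e_1$ and $x\pm e_k$ ($2\le k\le d$) are infeasible.

Case (ii): $\sigma''=1$. If $\lambda-\frac13<\eta(x)<\lambda$, then $x$ is feasible. The points $x-e_n$, $x+\sigma e_1$ and $x\pm e_k$ ($2\le k\le d$) are infeasible.

Under the stated condition, all feasible neighbors of $x$ lie in its square, so $x$ is a local minimizer of $G$. In either case the condition holds for an open interval of values of $\lambda$, of length at least $1/(3S(x))\ge1/(6nN)$. Since $\frac23x_1\le S(x)/6+1$, this interval lies within $\frac16+o(1)$ of $[2.4,2.6]$, and hence inside $[2,3]$.

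Choose $\sigma$ and $\lambda$ uniformly at random. Each selected point satisfies its conditions with probability at least $1/(12nN)$. So some choice works for at least $N^{n-1}/(1920n)$ selected points. The conditions on $\lambda$ are open, so $\lambda$ may be taken rational. □

By Lemma 1, a function satisfying (D2) has $O(K^{n-1})$ spurious local minimizers. Theorem 18 shows that this order cannot be lowered by any function chosen from the box, $f$ and $x^*$ alone.

## 6 Concluding remarks

The exception for corner points in [11] cannot be avoided by functions that ignore the constraints when $n\ge3$, nor by closed formulas when $n\ge4$. Unrestricted functions can eliminate it, but the search then needs $\Theta(K^{n-1})$ steps in the worst case and may inspect almost every feasible point. The obstacle lies in the search method. The instances $(P_{r,m})$ are minimized at the origin, and all linear integer programs in fixed dimension are solvable in polynomial time [10].

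The bounds on path length concern searches that start near $x^*$ and move through feasible points along the axes. They do not cover distant starting points, steps through infeasible points, other directions, or the continuous local searches of [3].

The plane is different. There, any two points of a set satisfying Assumptions 1 and 2 are joined by a coordinatewise monotone path [9, Lemma 3.4], so the $\ell_1$ distance to a feasible point has no other local minimizer. We have not settled whether a closed formula can eliminate spurious minimizers for $n=3$, nor whether the exponent $n-3$ in Corollary 17 can be raised to $n-1$ on other instances.
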